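# Independence Tests with Optimal Sample Complexity for Arbitrary Synchronous Stochastic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the independence of two linear systems driven by jointly i.i.d. noises, when only an upper bound on their orders is known. Nothing is assumed about stability, identifiability, the inputs or the noise distribution. Let $\kappa$ be the Kolmogorov distance between the joint noise distribution and the product of its marginals. We prove that $O(\kappa^{-2}\log(1/(\alpha\delta)))$ observations suffice for significance level $\alpha$ and power $1-\delta$, with a constant depending only on the order bound. This rate cannot be improved even if the noises are observed directly. We also give a simpler, explicitly calibrated test whose type II error probability decays exponentially, uniformly over the systems.

**Index Terms:** independence tests, stochastic linear systems, distribution-free guarantees, sample complexity

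## I. Introduction

Whether two simultaneously observed systems share a source of randomness is a basic question in system identification and time-series analysis. The outputs can be misleading, since common inputs, trends and unstable modes make independent systems look related. The usual remedy is to identify both systems and compare their residuals. We show that identification is unnecessary: for systems of bounded order, unknown dynamics increase the required sample size by at most a constant factor.

For i.i.d. pairs, statistics based on distribution functions [2], kernels [3] or distances [4] can be calibrated by permutations. Residual-based tests for time series [5], [6] have asymptotic guarantees. Shift tests [7] control the level in finite samples but require one series to be stationary, which excludes general inputs and unstable dynamics. Without structural assumptions, the independence of processes need not be consistently testable [8].

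The closest work is that of Tamás, Bálint and Csáji [1]. They maximize a permutation rank over confidence regions for the system parameters and obtain a finite sample bound on the level. Their Theorem 5 states that the power tends to one, without a rate. Besides their model assumptions A1–A6, it needs five further conditions, A7–A11. These include bounded Cesàro means of the absolute inputs and noises, Lipschitz dependence of the residuals on the parameters, and confidence regions that shrink to a point. Shrinking regions are available for ARX systems under stability, excitation and moment conditions [9], but not for unidentifiable systems.

We remove all five conditions, dispense with confidence regions, and determine the sample complexity. Section III gives a simple test that is strongly consistent against every dependent noise distribution. Section IV contains the main result, Theorem 4, and a matching lower bound. For a fixed order bound, the minimax sample size for detecting dependence of size $\kappa$ is of order
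$$\kappa^{-2}\log\frac1{\alpha\delta},$$
as it is for i.i.d. data.

Several ingredients are known. Rerunning a system on perturbed noise is the principle of Sign-Perturbed Sums [9], and time-shifted references appear in [7]. Sign patterns of linear recursions were counted in [10]. We also use the symmetrization argument of Vapnik and Chervonenkis and Dudley's sampling and chaining arguments; see [11]. The new steps are a block comparison with free initial states, an entropy bound that does not grow with the sample size (Lemma 3), and a multiscale screening argument (Theorem 3).

## II. Problem Setting

We observe $(U_t,Y_t,V_t,Z_t)$, $t=1,\dots,n$, from the scalar systems
$$
\begin{aligned}
A_1(q^{-1})Y_t&=B_1(q^{-1})U_t+C_1(q^{-1})E_t,\\
A_2(q^{-1})Z_t&=B_2(q^{-1})V_t+C_2(q^{-1})N_t,
\end{aligned}\qquad t\ge1, \tag{1}
$$
where $q^{-1}$ is the backshift operator. Our only assumptions are the following.

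- **S1.** *The six unknown real polynomials have degree at most a known $d\ge1$, and $A_i,C_i$ have constant term one.*
- **S2.** *The inputs and all values with index $t\le0$ are deterministic. The latter need not be known.*
- **S3.** *The pairs $(E_t,N_t)$, $t\ge1$, are i.i.d. copies of $(E,N)$.*

Systems satisfying A1–A6 of [1] take this form after clearing denominators and conditioning on the inputs. Poles and zeros may lie anywhere in the complex plane. We test
$$H_0:\ E\text{ and }N\text{ are independent},\qquad H_1:\ E\text{ and }N\text{ are dependent}.$$
Each output sequence determines its noise sequence and conversely, so $H_0$ is equivalent to the independence of the outputs.

As in [2], we measure dependence by
$$\kappa\doteq\sup_{a,b\in\mathbb R}\big|\mathbb P(E\le a,N\le b)-\mathbb P(E\le a)\,\mathbb P(N\le b)\big|,$$
which vanishes exactly under $H_0$. For the analysis under $H_1$, fix $a_*,b_*$ at which this absolute difference has a value $\rho\ge\kappa/2$, and put
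$$\sigma^*_t\doteq\mathbb I(E_t\le a_*),\qquad \omega^*_t\doteq\mathbb I(N_t\le b_*).$$

We write $x_I$ for the restriction of a sequence to an interval $I$, reindexed from one. The symbol $\lesssim$ hides an absolute constant.

Three standard results will be used. In F2 and F3, $\xi$ has independent centered coordinates in $[-1,1]$.

- **F1** (Warren's bound, in the form of [12]). Any $s\ge k$ real polynomials of degree at most $g$ in $k$ variables realize at most $(8egs/k)^k$ sign vectors in $\{-,0,+\}^s$.
- **F2** ([11, Ch. 8]). A family $\mathcal S\subseteq\{0,1\}^\ell$ of VC dimension at most $k$, $k\ge1$, has at most $(\ell+1)^k$ members, and $\mathbb E\max_{\zeta\in\mathcal S}|\langle\zeta,\xi\rangle|\lesssim\sqrt{k\ell}$.
- **F3** (Dudley's inequality [11, Ch. 8]). Let $0\in\mathcal U\subseteq\{u:\|u\|_2\le R\}$, and let $\mathcal U$ have Euclidean covering numbers $\mathsf n(\eta)$. With probability at least $1-2e^{-t}$,
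$$\sup_{u\in\mathcal U}|\langle u,\xi\rangle|\lesssim\int_0^R\sqrt{\log \mathsf n(\eta)}\,d\eta+R\sqrt t.$$

## III. Block Comparison Tests

### A. Filtered Patterns

**Definition 1.** Let $x=(x^1,\dots,x^k)$ consist of $k\le3$ sequences of length $\ell$. A *filter of order $D$* is a tuple $\varphi=(P,Q_1,\dots,Q_k)$ of polynomials of degree at most $D$, where $P$ has constant term one. An *output* is any $y\in\mathbb R^\ell$ with
$$P(q^{-1})y_i=\sum_{c=1}^k Q_c(q^{-1})x^c_i,\qquad D<i\le\ell .$$
Let $\mathcal S_D(x;\varphi)$ be the set of *patterns* $(\mathbb I(y_i\le a))_{i\le\ell}$ over all outputs $y$ and all $a\in\mathbb R$. Put $\mathcal S_D(x)\doteq\bigcup_\varphi\mathcal S_D(x;\varphi)$.

The first $D$ entries of an output are free. Hence the restriction of an output to a subinterval is again an output, and $\mathcal S_D(x)$ increases with $D$.

**Lemma 1.** *Let $T$ be an interval of observation times.*

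*(a) $(\mathbb I(E_t\le a))_{t\in T}\in\mathcal S_d(Y_T,U_T)$ for every $a$.*

*(b) For every $\sigma\in\mathcal S_d(Y_T,U_T)$ there is a filter $\varphi$ such that $\sigma_I\in\mathcal S_{2d}(E_I,U_I;\varphi)$ for all intervals $I\subseteq T$.*

*(c) For every filter $\varphi$ of order $2d$ there is a filter $\varphi'$ such that, for all intervals $I,J$ of equal length,*
$$\mathcal S_{2d}(E_J,U_I;\varphi)\subseteq\mathcal S_{3d}(Y_J,U_J,U_I;\varphi').$$

*The same statements hold for the second system.*

*Proof.* Part (a) follows from $C_1E=A_1Y-B_1U$.

For (b), apply $A_1$ to $Py=Q_1Y+Q_2U$. From the $(2d+1)$st point of $T$ onward, this gives
$$A_1Py=Q_1C_1E+(Q_1B_1+A_1Q_2)U.$$

For (c), apply $C_1$ to $Py=Q_1E_J+Q_2U_I$. At indices greater than $3d$, this gives
$$C_1Py=Q_1A_1Y_J-Q_1B_1U_J+C_1Q_2U_I.\qquad\blacksquare$$

Thus the observable family in (c) contains every pattern that could have appeared on $I$, had the noise there been replaced by the noise on $J$.

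**Lemma 2.** *Let $D\ge1$ and $\mathcal N_D(M,\ell)\doteq\big(7M(\ell+2)^{D+3}\big)^{4D+3}$.*

*(a) Each $\mathcal S_D(x;\varphi)$ has VC dimension at most $D+1$.*

*(b) For fixed $x^{(1)},\dots,x^{(M)}$ of length $\ell$, the tuple $(\mathcal S_D(x^{(j)};\varphi))_{j\le M}$ takes at most $\mathcal N_D(M,\ell)$ values as $\varphi$ varies.*

*(c) $|\mathcal S_D(x)|\le(\ell+1)^{D+1}\mathcal N_D(1,\ell)$.*

*Proof.* The case $\ell\le D$ is trivial. Otherwise the outputs are $y^0+\sum_{i=1}^Ds_iy^i$, where $s\in\mathbb R^D$ lists the initial entries. The coordinates of $y^0,\dots,y^D$ are polynomials of degree at most $\ell$ in the at most $4D+3$ coefficients of $\varphi$. The vectors $y-a\mathbf 1$ form an affine space of dimension at most $D+1$, which gives (a).

Consider the matrix with rows $(y^0_i,\dots,y^D_i,-1)$, $i\le\ell$, and the extra row $(1,0,\dots,0)$. The patterns can be read from those sign vectors of its column space whose last entry is positive. The sign vectors of a column space are determined by the signs of the minors of the matrix [13, Ch. 3].

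Each of the $M$ matrices has at most $\binom{\ell+D+3}{D+2}\le(\ell+2)^{D+2}$ minors, of degree at most $(D+1)\ell$. Since $8e(D+1)/(4D+3)<7$, F1 gives (b). Part (c) follows from (a), (b) and F2. $\blacksquare$

For fixed $n$, the pattern families take finitely many values and depend semialgebraically on the data. This ensures the measurability of all events below.

### B. Hypothesis Test for Independence

For $\sigma,\omega\in\{0,1\}^\ell$ with coordinate averages $\bar\sigma,\bar\omega$, let
$$g(\sigma,\omega)\doteq\big|\ell^{-1}\langle\sigma,\omega\rangle-\bar\sigma\bar\omega\big|.$$

**Algorithm 1: Block Comparison Test**

*Inputs:* the observations, the order bound $d$, and a level $\alpha\in(0,1)$.

1. Set $m=\lceil 8(114d^2\log(n+2)+\log(1/\alpha))\rceil$. If $n<2m$, accept $H_0$.
2. Set $\ell=\lfloor n/(2m)\rfloor$. Split the first $2m\ell$ times into consecutive blocks $J_1,\dots,J_m,I_1,\dots,I_m$ of length $\ell$. Let $T=\bigcup_jI_j$.
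3. For a pattern $\omega$ on $T$ and a filter $\varphi'$ of order $3d$, define
$$W_j(\omega,\varphi')=\max\{g(\zeta,\omega_{I_j}):\zeta\in\mathcal S_{3d}(Y_{J_j},U_{J_j},U_{I_j};\varphi')\}.$$
4. Reject $H_0$ if and only if some $\sigma\in\mathcal S_d(Y_T,U_T)$ and $\omega\in\mathcal S_d(Z_T,V_T)$ satisfy
$$\min_{\varphi'}\ \#\{j:g(\sigma_{I_j},\omega_{I_j})>W_j(\omega,\varphi')\}\ge 3m/4 .$$

**Theorem 1.** *Assume S1–S3. Under $H_0$, Algorithm 1 rejects with probability at most $\alpha$, for every $n$.*

*Proof.* Suppose $n\ge2m$ and condition on $\{Z_t\}$. The sequence $\{E_t\}$ remains i.i.d. Define
$$f_j(x;\omega,\varphi)\doteq\max\{g(\zeta,\omega_{I_j}):\zeta\in\mathcal S_{2d}(x,U_{I_j};\varphi)\}.$$
By Lemma 1(b) and (c), rejection implies that, for some $\omega\in\mathcal S_d(Z_T,V_T)$ and some $\varphi$,
$$\#\{j:f_j(E_{I_j};\omega,\varphi)>f_j(E_{J_j};\omega,\varphi)\}\ge3m/4. \tag{2}$$

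Swap $E_{I_j}$ with $E_{J_j}$ with probability $1/2$, independently for each $j$. This preserves the law of the noise. Now fix the noise before the swaps. By Lemma 2, as $(\omega,\varphi)$ varies, the vector of the $2m$ values in (2) has at most
$$\mathcal N_{2d}(2m,\ell)\,(n+1)^{d+1}\mathcal N_d(1,n)\le(n+2)^{(77+2+35)d^2}$$
possibilities.

For each possibility, the count after swapping is stochastically at most $\mathrm{Bin}(m,1/2)$. By Hoeffding's inequality it reaches $3m/4$ with probability at most $e^{-m/8}$. The union bound gives $(n+2)^{114d^2}e^{-m/8}\le\alpha$. $\blacksquare$

### C. Strong Consistency

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, under S1–S3, if*
$$n\kappa^2\ge c_1d\,\big(d^2\log(n+2)+\log(1/\alpha)\big), \tag{3}$$
*then Algorithm 1 accepts $H_0$ with probability at most $\exp(-c_2n\kappa^2)$.*

*Proof.* For large $c_1$, (3) gives $n\ge2m$ and $m\ell\ge n/4$. By Lemma 1(a), we may use $\sigma^*_T,\omega^*_T$ in Step 4. Condition on the noises before $T$. This fixes the families in Step 3 and leaves the pairs $(\sigma^*_t,\omega^*_t)$, $t\in T$, i.i.d. Put
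$$G(\varphi')\doteq\frac1m\sum_{j=1}^m\Big(\big|g(\sigma^*_{I_j},\omega^*_{I_j})-\rho\big|+W_j(\omega^*,\varphi')\Big).$$
A block that fails the strict inequality in Step 4 contributes at least $\rho$ to the sum. Hence the test rejects if $G(\varphi')<\rho/4$ for all $\varphi'$.

With $\xi=\omega^*_{I_j}-\mathbb E\omega^*_{I_j}$, we have $g(\zeta,\omega^*_{I_j})\le\ell^{-1}|\langle\zeta,\xi\rangle|+|\bar\xi|$. Also, $\mathbb E|g(\sigma^*_{I_j},\omega^*_{I_j})-\rho|\lesssim\ell^{-1/2}$. Lemma 2(a) and F2 therefore give $\mathbb EG(\varphi')\lesssim\sqrt{d/\ell}$. By (3), $\mathbb EG(\varphi')\le\rho/8$ if $c_1$ is large.

Changing one pair $(\sigma^*_t,\omega^*_t)$ changes $G(\varphi')$ by at most $3/(m\ell)$. McDiarmid's inequality and Lemma 2(b) bound the acceptance probability by
$$\mathcal N_{3d}(m,\ell)\exp(-m\ell\rho^2/288).$$
Since $m\ell\rho^2\ge n\kappa^2/16$ and $\log\mathcal N_{3d}(m,\ell)\lesssim d^2\log(n+2)$, the claim follows from (3). $\blacksquare$

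By the Borel–Cantelli lemma, under any alternative the test almost surely rejects for all large $n$. This strengthens the conclusion of [1, Theorem 5] without using A7–A11.

If no order bound is known, one can take $d=\lceil\log n\rceil$ and $\alpha=n^{-2}$. Theorems 1 and 2 then show that, for any two systems of finite order, almost surely only finitely many errors occur under either hypothesis.

## IV. Optimal Independence Tests

The logarithm of $n$ in (3) comes from counting all patterns. We remove it by discarding patterns that do not behave like noise.

Fix $h=2^r$ with $r\ge1$, and consider a record of length $2h$. In this section $T=\{h+1,\dots,2h\}$. A *dyadic interval of depth $j$*, $0\le j\le r$, is a set of the form $\{ih2^{-j}+1,\dots,(i+1)h2^{-j}\}$. We use the constants
$$\lambda=c_3d,\qquad K=c_4d^3,\qquad \mu=c_5\sqrt K .$$
Here $c_3,c_4,c_5\ge2$ are absolute constants, chosen in this order and large enough for Lemmas 3 and 4.

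### A. Irregular Sequences

**Definition 2.** Let $v\in\mathbb R^\ell$, where $\ell\le h$ is a power of two. For $L=1,2,4,\dots,\ell$, split the indices into consecutive blocks $F$ of length $L$, and set
$$\Gamma_L(v)\doteq\sum_F\ \max_{\zeta\in\mathcal S_{3d}(0_L)}|\langle v_F,2\zeta-\mathbf 1\rangle|,$$
where $0_L$ is the zero sequence of length $L$. Call $v$ *irregular* if $\Gamma_L(v)\le\lambda hL^{-1/4}$ for all these $L$. Let $\mathcal W_D(x)$ be the set of irregular vectors $\sigma-p\mathbf 1$ with $\sigma\in\mathcal S_D(x)$ and $p\in[0,1]$.

The bound involves $h$ rather than $\ell$, so irregularity is inherited by restrictions to dyadic subintervals. Every $\mathcal W_D(x)$ contains zero and lies in $[-1,1]^\ell$.

**Lemma 3.** *For every $x$ and $0<\varepsilon\le1$, the set $\mathcal W_{3d}(x)$ can be partitioned into at most $(2/\varepsilon)^K$ cells of $\|\cdot\|_1$-diameter at most $\varepsilon h$.*

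*Proof.* Put $\eta=\varepsilon/6$, and let $L$ be the least power of two with $\lambda L^{-1/4}\le\eta$. Then $\log(L+2)\lesssim\log(2d/\varepsilon)$. For each vector in $\mathcal W_{3d}(x)$, fix a representation $\sigma-p\mathbf 1$ and a filter generating $\sigma$. Divide the range of $p$ into $\lceil1/\eta\rceil$ bins of length at most $\eta$.

If $\ell<L$, group the vectors by $\sigma$ and the bin of $p$. Lemma 2(c) then gives the claim.

Suppose $\ell\ge L$. Define the distance between two filters as the fraction of blocks $F$ of length $L$ on which their families $\mathcal S_{3d}(x_F;\cdot)$ differ. Take a maximal set of filters with pairwise distances greater than $\eta$, and let $S$ be its size.

If $S\ge2$, sample $M=\lceil2\eta^{-1}\log S\rceil$ blocks independently and uniformly. A given pair of the selected filters agrees on all sampled blocks with probability at most $S^{-2}$. Some sample therefore distinguishes all $S$ filters, and Lemma 2(b) gives $S\le\mathcal N_{3d}(M,L)$. Thus
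$$\log S\lesssim d\log(2+\log S)+d^2\log(2d/\varepsilon),$$
which implies $\log S\lesssim d^3\log(2/\varepsilon)$.

Assign each vector to a selected filter within distance $\eta$ of its own filter. Group the vectors by this assignment and by the bin of $p$. For large $c_4$ there are at most $(2/\varepsilon)^K$ groups.

Let $v=\sigma-p\mathbf 1$ and $v'=\sigma'-p'\mathbf 1$ belong to one group. Their filters have the same family on all but a fraction $2\eta$ of the blocks. On a block $F$ of agreement, we can write $\sigma_F=\mathbb I(y\le a)$ and $\sigma'_F=\mathbb I(y'\le a')$, where $y,y'$ are outputs of the *same* filter driven by $x_F$. Then $y-y'$ is an output driven by zero, so
$$\zeta\doteq\mathbb I(y-y'\le a-a')\in\mathcal S_{3d}(0_L).$$
We have $\sigma_F\ge\sigma'_F$ where $\zeta=1$, and $\sigma_F\le\sigma'_F$ where $\zeta=0$. Therefore
$$\|\sigma_F-\sigma'_F\|_1=\langle\sigma_F-\sigma'_F,2\zeta-\mathbf 1\rangle\le|\langle v_F,2\zeta-\mathbf 1\rangle|+|\langle v'_F,2\zeta-\mathbf 1\rangle|+\eta L.$$
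Sum over these blocks, add $2\eta\ell$ for the other blocks, and add $\eta\ell$ for the difference of the centerings. This yields
$$\|v-v'\|_1\le\Gamma_L(v)+\Gamma_L(v')+4\eta\ell\le6\eta h=\varepsilon h.\qquad\blacksquare$$

### B. Multiscale Screening

For integers $k,j\ge0$, define
$$\varepsilon_k\doteq(2d)^{-k^3},\qquad \tau_{k,j}\doteq\mu\sqrt h\,(\varepsilon_k2^{-j})^{1/8},$$
$$\Delta_k\mathcal W\doteq\{v-v':v,v'\in\mathcal W,\ \|v-v'\|_1\le\varepsilon_kh\}.$$
For $0\le k<r$, the $k$th reference segment is $R_k\doteq\{t:h2^{-k-1}<t\le h2^{-k}\}$. Segments with larger index come earlier in time.

A vector $w\in\mathcal W_d(Z_T,V_T)$ *passes screen $k$* if
$$|\langle u,w_I\rangle|\le\tau_{k,j}\quad\text{for all }u\in\Delta_k\mathcal W_{3d}(Y_J,U_J,U_I), \tag{4}$$
whenever $I\subseteq T$ and $J\subseteq R_k$ are dyadic intervals of the same depth $j>k$.

Let $\mathcal B_k$ be the set of vectors passing screens $k,\dots,r-1$, with $\mathcal B_r=\mathcal W_d(Z_T,V_T)$. Define $\mathcal A_k\subseteq\mathcal W_d(Y_T,U_T)$ by exchanging the roles of the two systems. Both sequences of sets increase with $k$ and contain zero. The test statistic is
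$$\Psi\doteq h^{-1/2}\sup\{|\langle v,w\rangle|:v\in\mathcal A_0,\ w\in\mathcal B_0\}. \tag{5}$$

**Lemma 4.** *Assume S1–S3, and let $v^*=\sigma^*_T-\mathbb E\sigma^*_T$ and $w^*=\omega^*_T-\mathbb E\omega^*_T$. With probability at least $0.96$, both $v^*\in\mathcal A_0$ and $w^*\in\mathcal B_0$.*

*Proof.* By symmetry, it suffices to bound the failure probability for $w^*$ by $0.02$.

Lemma 2(c) and the sub-Gaussian maximal inequality give $\mathbb E\Gamma_L(w^*)\lesssim dh\sqrt{\log(L+2)/L}$. By Markov's inequality,
$$\mathbb P(w^*\text{ is not irregular})\lesssim\frac d\lambda\sum_{L=1,2,4,\dots}L^{-1/4}\sqrt{\log(L+2)}.$$
The series converges. For large $c_3$, Lemma 1(a) thus gives $w^*\in\mathcal B_r$ with probability at least $0.99$.

Next, condition on the noises before $T$, which are independent of $w^*$. This fixes the sets in (4). Fix $k,j,I,J$ and put $z=\varepsilon_k2^{-j}$. Each $u$ in (4) satisfies
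$$\|u\|_\infty\le2,\qquad\|u\|_1\le h\min(\varepsilon_k,2^{1-j})\le2h\sqrt z,$$
so $\|u\|_2\le2z^{1/4}\sqrt h$.

Apply Lemma 3 with $\varepsilon=\eta^2/8$ to both terms of the difference $u=v-v'$. Using $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$, we find that the set in (4) has covering number at most $(4/\eta)^{4K}$ at Euclidean radius $\eta\sqrt h$, for $0<\eta\le2$.

Use F3 with $t=3j+k+7\lesssim\log(e/z)$. Except with probability $2e^{-t}$,
$$\sup_u|\langle u,w^*_I\rangle|\lesssim\sqrt{Kh}\;z^{1/4}\sqrt{\log(e/z)}\lesssim\sqrt{Kh}\;z^{1/8}.$$
For large $c_5$ this gives (4). There are at most $4^j$ pairs $(I,J)$ of depth $j$, and $\sum_{k,j\ge0}2\cdot4^je^{-3j-k-7}<0.01$. $\blacksquare$

### C. Finite Sample Level

Define
$$\beta_{k,j}\doteq K\log(2/\varepsilon_{k+1})+k+j+5,\qquad \nu_{k,j}\doteq12\cdot2^k\beta_{k,j},$$
$$\Lambda\doteq\mu\sum_{k,j\ge0}\big(2(j+1)\nu_{k,j}\big)^{k+1}(\varepsilon_k2^{-j})^{1/8}. \tag{6}$$

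The critical value $\Lambda$ depends only on $d$, and $\Lambda\lesssim d^{15}$. Indeed, $2(j+1)\nu_{k,j}\le cd^44^k(j+1)^2$ for an absolute constant $c$, so each summand in (6) is at most
$$d^{\,4(k+1)-k^3/8}\;\big(c4^k(j+1)^2\big)^{k+1}2^{-(k^3+j)/8}.$$
The exponent of $d$ is at most $13$, and $\mu\lesssim d^{3/2}$. The remaining factor is summable, because the logarithm of $(c4^k(j+1)^2)^{k+1}$ is $O((k+1)^2+\log^2(j+1))$.

**Theorem 3.** *Assume S1–S3. Under $H_0$, $\mathbb P(\Psi>\Lambda)\le1/20$ for every $h=2^r$, $r\ge1$.*

*Proof.* **Step 1: few intervals are exceptional.** Fix $k<r$. Condition on $\{Z_t\}$ and on the values of $E_t$ before $R_k$. This determines $\mathcal B_{k+1}$, because the segments $R_{k+1},\dots,R_{r-1}$ precede $R_k$. The values of $E_t$ on $R_k\cup T$ remain i.i.d.

By Lemma 3, partition $\mathcal B_{k+1}$ into at most $(2/\varepsilon_{k+1})^K$ nonempty cells of diameter at most $\varepsilon_{k+1}h$. Fix a cell $\mathcal C$ and a depth $j$. For a dyadic $I\subseteq T$ of depth $j$, call $x\in\mathbb R^{|I|}$ *bad for $I$* if
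$$\text{some }u\in\Delta_k\mathcal W_{2d}(x,U_I)\text{ satisfies }|\langle u,w_I\rangle|>\tau_{k,j}\text{ for every }w\in\mathcal C.$$
Call $I$ *exceptional* for $\mathcal C$ if $E_I$ is bad for $I$, and let $p_I$ be the conditional probability of this event. We claim that, conditionally,
$$\mathbb P\big(\mathcal C\cap\mathcal B_k\ne\emptyset\text{ and more than }\nu_{k,j}/2\text{ intervals of depth }j\text{ are exceptional}\big)\le e^{-\beta_{k,j}}. \tag{7}$$
For $j\le k$ the event is empty, since there are only $2^j$ intervals. For $j>k$, write $\beta=\beta_{k,j}$ and distinguish two cases.

First, suppose that $p_I>2^{k+1-j}\beta$ for some $I$. By Lemma 1(c),
$$\Delta_k\mathcal W_{2d}(E_J,U_I)\subseteq\Delta_k\mathcal W_{3d}(Y_J,U_J,U_I).$$
Hence, if a member of $\mathcal C$ passes screen $k$, then $E_J$ is not bad for $I$ for any dyadic $J\subseteq R_k$ of depth $j$. These $2^{j-k-1}$ noise blocks are independent and distributed as $E_I$. The probability that none is bad is $(1-p_I)^{2^{j-k-1}}\le e^{-\beta}$.

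Otherwise, the number of exceptional intervals is a sum of independent indicators with mean at most $\theta=2^{k+1}\beta$. By the exponential Markov inequality, it exceeds $3\theta=\nu_{k,j}/2$ with probability at most $e^{(e-1)\theta-3\theta}\le e^{-\beta}$. This proves (7).

Sum (7) over the cells, over $k$ and $j$, and over both orderings of the two systems. The total is at most
$$2\sum_{k,j\ge0}e^{-k-j-5}<1/20.$$
For the rest of the proof, assume that none of these events occurs.

**Step 2: a recursion between scales.** For $0\le k,j\le r$, let $M_{k,j}$ be the supremum, over dyadic $I\subseteq T$ of depth $j$, of the quantities
$$|\langle u_I,w_I\rangle|\quad(u\in\Delta_k\mathcal A_k,\ w\in\mathcal B_k)\qquad\text{and}\qquad|\langle v_I,u_I\rangle|\quad(v\in\mathcal A_k,\ u\in\Delta_k\mathcal B_k).$$
We show that, for $k<r$,
$$M_{k,i}\le\sum_{j=i}^r\nu_{k,j}\big(\tau_{k,j}+2M_{k+1,j}\big). \tag{8}$$

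By symmetry, it suffices to treat $u=v-v'\in\Delta_k\mathcal A_k$, with $v,v'\in\mathcal A_k$, and $w\in\mathcal B_k$. Let $\mathcal C$ be the cell containing $w$. No singleton is exceptional, since the inner products in the definition of badness are then at most
$$\min(2,\varepsilon_kh)\le2(\varepsilon_kh)^{1/8}\le\tau_{k,r}.$$

Start from a dyadic interval of depth $i$ and repeatedly halve every piece that is exceptional for $\mathcal C$. This partitions the interval into non-exceptional pieces. There is at most one piece of depth $i$, and every deeper piece has an exceptional parent. By Step 1, there are at most $\nu_{k,j}$ pieces of depth $j$.

Let $I$ be such a piece. Lemma 1(b) and the heredity of irregularity give $u_I\in\Delta_k\mathcal W_{2d}(E_I,U_I)$. Since $I$ is not exceptional, some $w'\in\mathcal C$ satisfies $|\langle u_I,w'_I\rangle|\le\tau_{k,j}$. Moreover, $w-w'\in\Delta_{k+1}\mathcal B_{k+1}$ and $v,v'\in\mathcal A_{k+1}$. Therefore
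$$|\langle u_I,w_I\rangle|\le\tau_{k,j}+|\langle v_I,w_I-w'_I\rangle|+|\langle v'_I,w_I-w'_I\rangle|\le\tau_{k,j}+2M_{k+1,j}.$$
Summing over the pieces proves (8).

**Step 3: solving the recursion.** Since $\varepsilon_rh\le1$, we have $M_{r,j}\le\varepsilon_rh\le(\varepsilon_rh)^{1/8}\le\tau_{r,j}$. Iterating (8) gives
$$M_{0,0}\le\sum_{k=0}^r2^k\sum_{0\le j_0\le\dots\le j_k\le r}\nu_{0,j_0}\cdots\nu_{k,j_k}\,\tau_{k,j_k}.$$
The numbers $\nu_{k,j}$ increase in both indices, and at most $(j+1)^k$ index sequences have $j_k=j$. Hence $M_{0,0}\le\Lambda\sqrt h$ by (6).

Finally, $0\in\mathcal A_0$ and $\varepsilon_0=1$ imply $\mathcal A_0\subseteq\Delta_0\mathcal A_0$. Thus $\Psi\le M_{0,0}/\sqrt h\le\Lambda$. $\blacksquare$

### D. Sample Complexity

A standard majority vote turns constant error probabilities into prescribed ones.

**Algorithm 2: Multiscale Independence Test**

*Inputs:* the observations, the order bound $d$, and $\alpha,\delta\in(0,1/8]$.

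1. Set $s=\lceil2\log(1/(\alpha\delta))\rceil$. If $n<4s$, accept $H_0$.
2. Let $h$ be the largest power of two with $2sh\le n$. Take $s$ consecutive records of length $2h$.
3. Compute the statistic (5) on each record.
4. Reject $H_0$ if and only if $\Psi>\Lambda$ on more than half of the records.

**Theorem 4.** *Assume S1–S3. Algorithm 2 has type I error probability at most $\alpha$ for every $n$. Its type II error probability is at most $\delta$ whenever*
$$n\ \ge\ \frac{c_6\,d^{30}}{\kappa^2}\,\log\frac1{\alpha\delta},$$
*where $c_6$ is an absolute constant. Both guarantees are uniform over the system coefficients, inputs, initial conditions and noise distributions.*

*Proof.* Under $H_0$, the decision on a single record is wrong with probability at most $1/20$, by Theorem 3.

Under $H_1$, the variable $\langle v^*,w^*\rangle$ has mean $\pm h\rho$ and variance at most $h$. By Chebyshev's inequality, it is within $10\sqrt h$ of its mean with probability at least $0.99$. Together with Lemma 4, this gives
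$$\mathbb P\big(\Psi\ge\kappa\sqrt h/2-10\big)\ge0.95.$$
We have $h>n/(4s)$ and $\Lambda\lesssim d^{15}$. For large $c_6$, the assumed sample size ensures $\kappa\sqrt h/2-10>\Lambda$. Again the error probability on one record is at most $1/20$.

Conditionally on all earlier noises, each record satisfies S1–S3, because arbitrary initial values are allowed. Both bounds therefore hold conditionally on the earlier decisions. By a union bound over sets of $\lceil s/2\rceil$ records, the majority is wrong with probability at most
$$2^s\,20^{-s/2}=5^{-s/2}\le\alpha\delta.\qquad\blacksquare$$

The standard two-point argument shows that the dependence on $\kappa$, $\alpha$ and $\delta$ is optimal.

**Theorem 5.** *Let $\alpha,\delta,\kappa_0\in(0,1/8]$, and suppose that the coefficients and initial conditions in (1) are known. A test with level $\alpha$ and power at least $1-\delta$ against all noise distributions with $\kappa\ge\kappa_0$ requires*
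$$n\ge\frac1{64\kappa_0^2}\log\frac1{\alpha\delta}.$$

*Proof.* Let $\Pi_0$ be uniform on $\{0,1\}^2$, and let $\Pi_1(i,j)=1/4+(-1)^{i+j}\kappa_0$. Then $\Pi_0$ satisfies $H_0$, and $\Pi_1$ has $\kappa=\kappa_0$. Moreover,
$$\mathrm{KL}(\Pi_1\|\Pi_0)\le\chi^2(\Pi_1\|\Pi_0)=16\kappa_0^2,\qquad \mathrm{KL}(\Pi_0\|\Pi_1)=-\tfrac12\log(1-16\kappa_0^2)\le16\kappa_0^2.$$
The outputs are functions of the noises, so the data processing inequality gives
$$16n\kappa_0^2\ge(1-\delta)\log(1/\alpha)-\log2\ge\tfrac12\log(1/\alpha).$$
Exchanging the hypotheses gives $16n\kappa_0^2\ge\frac12\log(1/\delta)$. Adding the two inequalities completes the proof. $\blacksquare$

## V. Illustrative Example: AR(1) Systems

Consider $Y_t=aY_{t-1}+E_t$ and $Z_t=bZ_{t-1}+N_t$, with unknown $a,b\in\mathbb R$. Let $E$ be standard Cauchy. Let $N$ equal $E$ with probability $\pi_0\le1/2$, and let it be an independent copy of $E$ otherwise. Then $\kappa=\pi_0/4$.

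Assumption A8 of [1] fails here, because $\mathbb E|E|=\infty$. Theorem 4 detects the dependence from $O(\pi_0^{-2}\log(1/(\alpha\delta)))$ observations. The constant is the same for stable systems, random walks and explosive systems.

The explosive case also explains why our reference patterns come from a separate, earlier part of the record. Take $a=2$, $Y_0=0$ and $E_t\in\{-1,1\}$. Then
$$Y_{t-1}-2^{t-1}(2^{-n}Y_n)=-\sum_{i=t}^n2^{t-1-i}E_i$$
has the sign of $-E_t$ for every $t\le n$. A filter of past outputs, with one suitably fitted initial value, thus reproduces every current innovation. A direct martingale bound that is uniform over all filters is therefore impossible.

## VI. Conclusion

For synchronous linear systems of bounded order, independence can be tested with a guaranteed level and with the same minimax sample complexity in $\kappa$ as for i.i.d. data, up to a constant factor. No stability, excitation, identifiability or moment condition is needed.

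Some dependence on the order is unavoidable. If $d\ge n$, every record can be produced with zero noise by $Y_t=Y_{t-n}+E_t$ and $Z_t=Z_{t-n}+N_t$ from suitable initial values, so no level-$\alpha$ test has power above $\alpha$. We do not claim that the power of $d$ in Theorem 4 is sharp. The tests are conservative and search large pattern families, and finding computationally efficient versions remains open.
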